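# A Short Proof of the $\ell_2$ Bound for Event-Triggered Formations of Homogeneously Scheduled LPV Agents with Constant Input Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the synthesis theorem of Gebhardt, Saadabadi and Werner for event-triggered formations of homogeneously scheduled polytopic linear parameter-varying (LPV) agents on an undirected connected graph. Their linear matrix inequality (LMI) is evaluated at test matrices built from two consecutive states, and the resulting sum is already the dissipation inequality of the network. No Schur complement, slack-variable inequality or modal decomposition is needed. The conclusions are exponential decay of the disagreement between the agents and the prescribed $\ell_2$ gain, for every estimator that respects the trigger condition. The input matrix is assumed to be constant or, more generally, to have a product with the feedback gain that interpolates its vertex values. The original statement omits this hypothesis, and a counterexample shows that it is false without it. A second example shows that the LMI does not stabilize the agreement space.

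## I. Introduction

Networks of identical agents are usually analyzed by diagonalizing the graph Laplacian, which leaves one small problem for each eigenvalue. In [1] this is done for the stability of vehicle formations, and in [2] for the LMI-based design of distributed controllers.

Event-triggered formations of LPV agents are treated in [3], [4]. In [3] the agents hold the last transmitted output. In [4] Gebhardt, Saadabadi and Werner admit any estimator that respects a local trigger condition. Their Theorem 1 derives stability and an $\ell_2$ bound from LMIs at the vertices of the parameter polytope and at two Laplacian eigenvalues.

These LMIs contain a slack variable. In [5] such a variable is introduced for discrete-time stability, by means of the inequality $G^\top S^{-1}G\ge G+G^\top-S$. In [6] the method is carried over to performance, and in [7] to time-varying polytopic systems with one slack variable per vertex.

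The proof in [4] combines the two lines of work. It forms a matrix inequality of the size of the network, takes a Schur complement, applies a congruence, linearizes with a slack-variable inequality, diagonalizes, and passes to the vertices. The last step needs a further argument when the slack variable depends on the vertex, because $A(\theta)G(\theta)$ need not be affine. The author knows of no later simplification.

The contribution of this paper is to replace this chain of transformations by one evaluation of the LMI. Two observations make this possible.

1. The first diagonal block of the LMI itself defines a storage function. When the LMI is tested with $G^{-1}\psi_k$ and $-G^{-1}\psi_{k+1}$, where $\psi_k$ is the state, the storage at both times appears exactly. The matrix $S$ is never inverted, and the slack variables are never interpolated.
2. The Laplacian is a combination of its two extreme nonzero eigenvalues with positive semi-definite weights. The graph and the scheduling can therefore be handled in the same sum, without eigenvectors.

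The underlying ideas have precedents. Summing a dissipation inequality goes back to [8]. In [9] extended LMIs are read as quadratic forms in two consecutive states. Maxima of quadratic forms serve as Lyapunov functions in, e.g., [10], and matrix-valued weights are the basic device of matrix convexity [11]. No result of these papers is invoked in the proof.

Read literally, Theorem 1 of [4] is false, so two qualifications are made. First, its model allows a parameter-dependent input matrix, while its LMIs ignore the resulting cross terms between vertices. This difficulty is well known in gain scheduling [12], [13]. It is excluded here by Assumption 2, which holds for every constant input matrix, including that of the unicycle model in [4]. A general input matrix is covered by additional LMIs in Corollary 1. Second, stability refers to the disagreement between the agents, as in the proof in [4], which discards the zero eigenvalue. Under these qualifications the theorem is proved with the original LMIs, gains, trigger level and performance level.

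Section II fixes the notation, and section III describes the closed loop. The theorem is stated in section IV. Section V shows that neither qualification can be dropped, and section VI concludes. The proofs are in the appendix.

## II. Preliminaries and Notation

A network signal is written as a matrix with one column per agent, e.g. $x_k=[x_k^1\ \cdots\ x_k^N]$. Its Frobenius norm $\|x_k\|$ equals the Euclidean norm of the stacked vector used in [4], and $\|x\|_{\ell_2}^2=\sum_{k\ge0}\|x_k\|^2$. Vertical concatenation is denoted by $\operatorname{col}(\cdot)$. For positive semi-definite $M$ and $W$,

$$\operatorname{tr}(X^\top MXW)=\|M^{1/2}XW^{1/2}\|^2\ge0. \tag{1}$$

The communication graph has $N\ge2$ nodes and is undirected and connected. Its Laplacian $\mathcal L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and its kernel, spanned by $\mathbf 1_N$, is the agreement space. The projector $\Pi=I_N-\frac1N\mathbf 1_N\mathbf 1_N^\top$ satisfies $\mathcal L\Pi=\mathcal L$ and $\lambda_2\Pi\le\mathcal L\le\lambda_N\Pi$. Define the symmetric bilinear form and the seminorm

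$$\langle X,Y\rangle=\operatorname{tr}(X^\top Y\Pi),\qquad |X|=\langle X,X\rangle^{1/2}=\|X\Pi\|.$$

Thus $|X|$ measures the deviation of the columns of $X$ from their mean. One has $|X|\le\|X\|$, with equality whenever $X=Y\mathcal L$.

Write $\lambda_-=\lambda_2$ and $\lambda_+=\lambda_N$, and put

$$W_-=\frac{\lambda_+\Pi-\mathcal L}{\lambda_+-\lambda_-},\qquad W_+=\frac{\mathcal L-\lambda_-\Pi}{\lambda_+-\lambda_-},$$

or $W_\pm=\Pi/2$ if $\lambda_-=\lambda_+$. In both cases

$$W_\pm\ge0,\qquad W_-+W_+=\Pi,\qquad \lambda_-W_-+\lambda_+W_+=\mathcal L. \tag{2}$$

## III. Problem Formulation

The setting is that of [4], rewritten in the column notation.

### A. Agent Model

Agent $j=1,\dots,N$ obeys

$$x^j_{k+1}=A(\theta^j_k)x^j_k+B_w(\theta^j_k)w^j_k+B_u(\theta^j_k)u^j_k,\qquad y^j_k=C_y(\theta^j_k)x^j_k, \tag{3}$$

where state, disturbance, input and output have dimensions $n_x$, $n_w$, $n_u$ and $n_y$. The parameter varies arbitrarily in a polytope $\Theta$ with $s$ vertices and convex coordinates $\alpha_l(\theta)\ge0$, $\sum_l\alpha_l(\theta)=1$. The model matrices are $A(\theta)=\sum_l\alpha_l(\theta)A^l$, and likewise for $B_w$, $B_u$ and $C_y$.

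### B. Event-Triggered Formation Control

Let $r_k$ be the reference, $\hat y_k$ the estimated output and $e_k=\hat y_k-y_k$ the estimation error. The estimated formation error and its integral are

$$\hat\eta_k=(r_k-y_k-e_k)\mathcal L,\qquad \zeta_{k+1}=\zeta_k+\hat\eta_k. \tag{4}$$

With vertex gains $F^l=[F^l_x\ \ F^l_\zeta]$, the control law is

$$u^j_k=F(\theta^j_k)\operatorname{col}(x^j_k,\zeta^j_k),\qquad F(\theta)=\sum_l\alpha_l(\theta)F^l. \tag{5}$$

The performance output is the filtered formation error

$$\tilde z_{k+1}=-\alpha_z\tilde z_k+\beta_z(r_k-y_k),\qquad z_k=\tilde z_k\mathcal L, \tag{6}$$

with given scalars $\alpha_z$ and $\beta_z$. The closed loop has the state $\psi_k=\operatorname{col}(x_k,\zeta_k,\tilde z_k)$ and the external input $f_k=\operatorname{col}(r_k,w_k)$.

### C. Estimation

For a trigger level $\sigma>0$, the estimator and the transmissions must ensure

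$$\|e^j_k\|^2\le\sigma\|\hat\eta^j_k\|^2\qquad\text{for all } j \text{ and } k. \tag{7}$$

Nothing else about them is used. In particular, the zero-order hold, open-loop and closed-loop estimators of [4] need no separate treatment.

### D. Stability and Performance

The network is called *stable* if there are $c>0$ and $\rho\in(0,1)$ such that

$$|\psi_k|^2\le c\,\rho^k|\psi_0|^2\qquad\text{whenever } f=0. \tag{8}$$

It has *performance level* $\gamma>0$ if

$$\|z\|_{\ell_2}\le\gamma\|f\|_{\ell_2}\qquad\text{whenever }\psi_0=0. \tag{9}$$

Both properties are required uniformly over the scheduling sequences and over the errors that satisfy (7). The zero initial condition, written $x_0=0$ in [4], refers as usual to the whole closed-loop state.

## IV. Controller Synthesis

*Assumption 1:* All agents share one parameter, $\theta^j_k=\theta_k$ for all $j$ and all $k\ge0$.

This is the homogeneity assumption of [4]. It is printed there for $k\ge1$, but the proof there uses it at every time step, and the norms start at $k=0$.

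*Assumption 2:* The matrix $B_u$ is constant or, more generally, the gains in (5) satisfy

$$B_u(\theta)F(\theta)=\sum_l\alpha_l(\theta)B_u^lF^l\qquad\text{for all }\theta\in\Theta. \tag{10}$$

The matrices $A$, $B_w$ and $C_y$ may all depend on the parameter. Define

$$H^l_{\mathrm{OL}}(\lambda)=\left[\begin{array}{ccc|c|cc}
A^l&0&0&0&0&B^l_w\\
-\lambda C^l_y&I&0&-\lambda I&\lambda I&0\\
-\beta_zC^l_y&0&-\alpha_zI&0&\beta_zI&0\\ \hline
-\lambda C^l_y&0&0&-\lambda I&\lambda I&0\\ \hline
0&0&\lambda I&0&0&0
\end{array}\right]. \tag{11}$$

Its block columns correspond to $\psi_k,e_k,f_k$ and its block rows to $\psi_{k+1},\hat\eta_k,z_k$. The LMI (19) of [4] reads

$$M^l(\lambda)=\begin{bmatrix}\operatorname{diag}(G^l+G^{l\top}-S,\ I,\ \gamma^2I)&M^l_{21}(\lambda)^\top\\ M^l_{21}(\lambda)&\operatorname{diag}(S,\ \sigma^{-1}I,\ I)\end{bmatrix}>0, \tag{12}$$

where

$$G^l=\operatorname{diag}(G^l_1,G^l_2),\qquad M^l_{21}(\lambda)=H^l_{\mathrm{OL}}(\lambda)\operatorname{diag}(G^l,I,I)+\begin{bmatrix}B^l_uK^l_1&0\\0&0\end{bmatrix}.$$

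Here $S$, $G^l_1$ and $G^l_2$ are square of orders $n_x+2n_y$, $n_x+n_y$ and $n_y$, and $K^l_1\in\mathbb R^{n_u\times(n_x+n_y)}$.

**Theorem 1.** *Suppose that $S=S^\top>0$, $G^l_1$, $G^l_2$ and $K^l_1$ satisfy (12) for $l=1,\dots,s$ and $\lambda\in\{\lambda_2,\lambda_N\}$. Then every $G^l_1$ is invertible. Under Assumptions 1 and 2, the closed loop (3)–(6) with the gains $F^l=K^l_1(G^l_1)^{-1}$ and any estimator that ensures (7) is stable in the sense of (8) and satisfies (9).*

*Proof:* See the appendix.

For a general input matrix, the standard remedy of including the cross terms applies.

**Corollary 1.** *Theorem 1 holds without Assumption 2 if (12) is imposed with $B^m_uK^l_1$ in place of $B^l_uK^l_1$, for all $l,m=1,\dots,s$ and $\lambda\in\{\lambda_2,\lambda_N\}$.*

*Proof:* See the appendix.

For constant $B_u$, the LMIs of the corollary coincide with those of the theorem.

## V. Counterexamples to the Unqualified Statement

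The proof of Theorem 1 does not depend on this section. Consider two scalar agents joined by an edge, so that $\lambda_2=\lambda_N=2$. Let $\Theta=[-1,1]$ and

$$A=-2,\quad B_w=C_y=1,\quad B_u(\theta)=\theta,\quad F(\theta)=[\,0\ \ \tfrac54\theta\,],$$

$$\alpha_z=0,\quad\beta_z=10^{-3},\quad\sigma=10^{-5},\quad\gamma=1.$$

### A. Feasibility of the LMI

At both vertices, closing the loop in (11) with $\lambda=2$ gives the map

$$x^+=-2x+\tfrac54\zeta+w,\qquad \zeta^+=-2x+\zeta+2(r-e),\qquad \tilde z^+=\beta_z(r-x),$$

with outputs $\hat\eta=2(r-x-e)$ and $z=2\tilde z$. Put $d=e^2+r^2+w^2$. The positive definite form $q=q(x,\zeta)=(2x-\zeta)^2+4(x-\zeta)^2$ satisfies

$$q(-2x+\tfrac54\zeta,\,-2x+\zeta)=\tfrac12q,\qquad q(w,\,2(r-e))\le48d,\qquad x^2\le\tfrac54q.$$

Since $q(a+b)\le\frac32q(a)+3q(b)$ for $a,b\in\mathbb R^2$, it follows that $q(x^+,\zeta^+)\le\frac34q+144d$. Also $5(\tilde z^+)^2+\sigma\hat\eta^2\le1.3\cdot10^{-4}(x^2+d)$. Define $P>0$ by $\psi^\top P\psi=q/200+5\tilde z^2$. Then

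$$\psi^{+\top}P\psi^++\sigma\hat\eta^2+z^2\le\frac q{250}+4\tilde z^2+\frac34d<\psi^\top P\psi+d$$

unless all variables vanish. By a Schur complement, this is (12) with $G^l=S=P^{-1}$ and $K^l_1=F^lG^l_1$. The matrix $P^{-1}$ has the required block-diagonal form.

### B. Parameter-Dependent Input Matrix

All hypotheses printed in [4] are met. However, the homogeneous schedule $\theta_k\equiv0$ gives $x_{k+1}=-2x_k+w_k$, whatever the controller and the estimator. Take $\psi_0=0$, $r=0$ and the single pulse $w_0=[1\ \ {-1}]$. For $k\ge1$,

$$x_k=(-2)^{k-1}[1\ \ {-1}],\qquad z_{k+1}=-2\beta_zx_k.$$

Both (8) and (9) fail. Hence Assumption 2 cannot be deleted from Theorem 1.

### C. Agreement Space

Now take $\Theta=\{1\}$. The input matrix is constant and the LMI remains feasible, so Theorem 1 applies. Let $f=0$, $\zeta_0=0$ and $x_0=[1\ \ 1]$. By (4), $\zeta_k\mathbf 1_2=0$ for all $k$, and therefore the mean of the two agent states is $(-2)^k$. Hence the seminorm in (8) cannot be replaced by a norm.

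## VI. Conclusions

For homogeneous scheduling and a constant input matrix, or more generally under (10), the LMIs of [4] imply exponential decay of the disagreement and the stated $\ell_2$ bound. Both follow from one evaluation of the LMIs along a trajectory and the trace inequality (1). For a general input matrix the original LMIs are insufficient, and adding the cross terms restores the result. The motion of the mean has to be examined separately.

## Appendix

*Proof of Theorem 1:*

The first diagonal block of (12) gives $G^l+G^{l\top}>S>0$, so $G^l$ and $G^l_1$ are invertible. With $g=(G^l)^{-1}\psi$, define

$$V^l(\psi)=\langle g,(G^l+G^{l\top}-S)g\rangle=2\langle g,\psi\rangle-\langle g,Sg\rangle,\qquad V=\max_lV^l. \tag{13}$$

That block is positive definite, so $c_1|\psi|^2\le V(\psi)\le c_2|\psi|^2$ for some $c_1,c_2>0$. The finitely many inequalities (12) are strict, so they remain valid when that block is multiplied by a suitable $\rho\in(0,1)$. Call the resulting matrices $M^l_\rho(\lambda_\pm)$.

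Fix $k$ and write $\alpha_l=\alpha_l(\theta_k)$. Let $H^l(\lambda)$ be (11) with $B^l_uF^l$ added in the upper left corner, so that $M^l_{21}(\lambda)=H^l(\lambda)\operatorname{diag}(G^l,I,I)$. By Assumptions 1 and 2, the closed loop (3)–(6) is the map $\sum_l\alpha_lH^l(\lambda)$, with each factor $\lambda$ replaced by right multiplication by $\mathcal L$. Multiplying by $\Pi$ and using (2) gives

$$\operatorname{col}(\psi_{k+1},\hat\eta_k,z_k)\,\Pi=\sum_{l=1}^s\sum_{i=\pm}\alpha_l\,H^l(\lambda_i)\operatorname{col}(\psi_k,e_k,f_k)\,W_i. \tag{14}$$

Choose $m$ with $V(\psi_{k+1})=V^m(\psi_{k+1})$, put $h=(G^m)^{-1}\psi_{k+1}$, and take the test matrices

$$X^l=\operatorname{col}\big((G^l)^{-1}\psi_k,\ e_k,\ f_k,\ -h,\ -\sigma\hat\eta_k,\ -z_k\big).$$

Apply (1) and expand. The diagonal blocks are summed with $W_-+W_+=\Pi$, and the off-diagonal blocks with (14):

$$\begin{aligned}
0&\le\sum_{l,i}\alpha_l\operatorname{tr}\big(X^{l\top}M^l_\rho(\lambda_i)X^lW_i\big)\\
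&=\rho\sum_l\alpha_lV^l(\psi_k)+|e_k|^2+\gamma^2|f_k|^2&&\text{(upper left)}\\
&\quad+\langle h,Sh\rangle+\sigma|\hat\eta_k|^2+|z_k|^2&&\text{(lower right)}\\
&\quad-2\langle h,\psi_{k+1}\rangle-2\sigma|\hat\eta_k|^2-2|z_k|^2.&&\text{(off-diagonal)}
\end{aligned}$$

By (13), the two terms containing $h$ add up to $-V(\psi_{k+1})$. The signals $\hat\eta_k$ and $z_k$ have the form $Y\mathcal L$, so their seminorms equal their norms. Summing (7) over the agents thus gives $|e_k|^2\le\|e_k\|^2\le\sigma|\hat\eta_k|^2$. Therefore

$$V(\psi_{k+1})+\|z_k\|^2\le\rho V(\psi_k)+\gamma^2\|f_k\|^2. \tag{15}$$

For $f=0$, iterating (15) gives (8) with $c=c_2/c_1$. For $\psi_0=0$, summing (15) over $k$ and using $V\ge0$ and $\rho<1$ gives (9). ∎

*Proof of Corollary 1:*

Describe the same closed loop by the $s^2$ pairs $(l,m)$, with weights $\alpha_l\alpha_m$ and data $A^l,B^l_w,C^l_y,B^m_u,G^l,K^l_1$. The weights are nonnegative and sum to one, and they reproduce the matrices in (3) and (5). Moreover $\sum_{l,m}\alpha_l\alpha_mB^m_uF^l=B_u(\theta)F(\theta)$, which is (10) for this description. Its vertex LMIs are the ones assumed, so the preceding proof applies unchanged. ∎
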